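\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}{Question}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Sigh}{\mathrm{MaxSig}^{\mathrm{h}}}
\newcommand{\Sigc}{\mathrm{MaxSig}^{\mathrm{c}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\model}{model}

\title{On the enumeration of maximal signatures:\\ a dichotomy for Boolean formulas\\ with hard and soft constraints}
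\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A signature of a conjunction of Boolean constraints records which constraints are satisfied by some given truth assignment. Creignou, Defrain, Olive and Vilmin proved that the maximal signatures of an XOR-CNF can be listed in incremental-polynomial time, and asked about other formulas whose satisfiability is easy. We answer this question for every finite set of Boolean relations, in the setting where the input may declare some constraints hard, that is, required to be satisfied. The problem is either solvable in incremental-polynomial time, or has no output-polynomial algorithm unless $\PP=\NP$, and the criterion is explicit. When variables may be negated, only XOR-clauses and one extension of 2-XOR-clauses are on the tractable side. In particular, 2-CNF's with hard clauses are on the intractable side. For the problem without hard constraints, we prove a dichotomy for all finite sets of Horn relations, with constants allowed. There, Horn 2-CNF's are tractable.

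\vskip5pt\noindent{\bf Keywords:} algorithmic enumeration, signatures, maximal satisfiable subsets, minimal correction sets, Schaefer's framework, VC-dimension.
\end{abstract}

\section{Introduction}

Let $\varphi=C_1\land\dots\land C_m$ be a conjunction of Boolean constraints. Each truth assignment $\ba$ gives a sequence $(C_1(\ba),\dots,C_m(\ba))\in\{0,1\}^m$, called a \emph{signature} of $\varphi$. The bitwise maximal signatures describe the maximal satisfiable subformulas of $\varphi$, and hence the minimal ways of repairing $\varphi$ by deleting constraints. There can be exponentially many of them. An algorithm listing them is \emph{output-polynomial} if its total time is polynomial in the sizes of the input and the output. It is \emph{incremental-polynomial} if, after $i$ outputs, it produces a new solution or stops within a time polynomial in $i$ and the input size.

Bérczi et al.~\cite{berczi} observed that maximal signatures of CNF's are hard to list because satisfiability is hard. Creignou, Defrain, Olive and Vilmin~\cite{cdov} asked whether this is the only obstacle. They gave an incremental-polynomial algorithm for XOR-CNF's and a polynomial-delay algorithm for 2-XOR-CNF's, and left open the cases of Horn CNF's, 2-CNF's and Horn 2-CNF's. Defrain, Jazeron and Makino~\cite{djm} recently showed that general Horn CNF's admit no output-polynomial algorithm unless $\PP=\NP$; see~\cite{kss,km} for related lower bounds. The boundary thus runs somewhere inside the tractable classes of Schaefer's theorem~\cite{schaefer}. The purpose of this paper is to locate it.

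We fix a \emph{language} $\Gamma$, that is, a finite set of nonempty Boolean relations, and consider formulas whose constraints use relations of $\Gamma$. As is usual in the study of inconsistent formulas~\cite{msm}, we first allow the input to mark some constraints as \emph{hard}, the others being \emph{soft}. The problem $\Sigh(\Gamma)$ asks for the maximal signatures that have a $1$ at every hard constraint. The problem of~\cite{berczi,cdov} is the case where no constraint is marked.

Our criterion uses the following notions. A \emph{cube} is a relation defined by a possibly empty conjunction of unit clauses. A \emph{block relation} is a cube or, up to the order of coordinates, the product of a cube with a relation $\{t,\bar t\}$ made of two complementary tuples. A coordinate of a relation $R$ is \emph{frozen} if it has the same value in all tuples. An \emph{arc} of $R$ is an implication $x_i\to x_j$ that holds in $R$, between two distinct coordinates that are not frozen. We call $i$ its \emph{tail} and $j$ its \emph{head}. We say that $R$ is \emph{tame} if
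\begin{itemize}
\item it is defined by positive unit clauses, implications $x\to y$, and negative clauses $\neg x_1\lor\dots\lor\neg x_s$ with $s\ge1$; and
\item for every tail $i$, the tuples of $R$ with $x_i=1$ form a cube.
\end{itemize}
For instance, $(x\to y)\land z\land\neg w$ and $(x\to y)\land(y\to z)$ are tame, and so is $\{0000,1100,0011\}$. The relations $(x\to y)\land(z\to w)$ and $(x\to y)\land(\neg z\lor\neg w)$ are not. Recall that a relation is \emph{bijunctive} if it is defined by a 2-CNF.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite Boolean language. The problem $\Sigh(\Gamma)$, in which hard constraints are allowed, can be solved in incremental-polynomial time if one of the following holds:
\begin{enumerate}[(i)]
\item all relations contain the all-zero tuple, or all contain the all-one tuple;
\item every relation is defined by at most one XOR-clause;
\item every relation is a block relation;
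\item every relation is defined by unit clauses and negative clauses;
\item every relation is tame and bijunctive;
\item condition (iv) or (v) holds after exchanging $0$ and $1$.
\end{enumerate}
Otherwise it has no output-polynomial algorithm unless $\PP=\NP$.
\end{theorem}

The list becomes short when variables may be negated, as they may in CNF's and XOR-CNF's. What remains is the general case studied in~\cite{cdov} and an extension of its 2-XOR case.

\begin{corollary}\label{cor:neg}
Assume $\PP\neq\NP$, and let $\Gamma$ be a finite language closed under negating coordinates. Then $\Sigh(\Gamma)$ has an output-polynomial algorithm if and only if (ii) or (iii) holds. In particular, there is none for 2-CNF's with hard clauses.
\end{corollary}

The algorithms of Theorem~\ref{thm:main} apply in particular to formulas without hard constraints, but some of the lower bounds use them. For Horn languages we also classify the problem without hard constraints. Since the tractable families of~\cite{berczi,cdov} must tolerate the fixing of variables, we allow the constants $0$ and $1$ as arguments. Let $\Sigc(\Gamma)$ be the problem of listing all maximal signatures of such a formula.

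\begin{theorem}\label{thm:horn}
Let $\Gamma$ be a finite language of Horn relations. If every relation of $\Gamma$ is tame, then $\Sigc(\Gamma)$, in which constants are allowed and no constraint is hard, can be solved in incremental-polynomial time. Otherwise it has no output-polynomial algorithm unless $\PP=\NP$.
\end{theorem}

Horn 2-clauses are tame, so this includes the Horn 2-CNF case raised in~\cite{cdov}.

Case (ii) of Theorem~\ref{thm:main} follows from~\cite{cdov}, and case (iv) is a form of the dualization of hypergraphs of bounded rank~\cite{eg}. The main work is the algorithm for tame relations. Suppose that some solutions are missing from our list, and take a minimal satisfiable set $K$ of constraints that lies in no known solution. For each $e\in K$ we then know a model of $K\setminus\{e\}$. We show that a model of $K$ can be built from a \emph{constant} number of known solutions, however large $K$ is. The reason is that these models define two digraphs of bounded independence number and bounded VC-dimension, which therefore have dominating sets of bounded size.

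Several ingredients come from earlier work. Bounding domination through VC-dimension is the method of Alon et al.~\cite{alon}. Models are combined with a standard near-unanimity operation~\cite{jcc}, and then corrected locally in the spirit of proximity search~\cite{conte}. The lower bounds follow the scheme of~\cite{llrk}, and hide a hard formula behind one with few solutions as in~\cite{gk}. One of them, Lemma~\ref{lem:and}, adapts the construction of~\cite{djm}. The closest classification we know of is that of Kim et al.~\cite{kkpw}, for the parameterized problem of deleting few constraints. Two unrelated implications in one relation are an obstacle there too, but the boundaries differ. For example, XOR-clauses of size three are hard in their setting.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} gives definitions and two basic lemmas. Section~\ref{sec:algo} presents the algorithm and analyzes it in two simple cases, and Section~\ref{sec:tame} analyzes it for tame relations. Section~\ref{sec:hard} contains the lower bounds and completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:horn}. Section~\ref{sec:disc} discusses the limits of our results.

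\section{Preliminaries}\label{sec:prelim}

\paragraph{Relations and formulas.}
A \emph{constraint} is an expression $R(x_1,\dots,x_k)$, where $R\subseteq\{0,1\}^k$ and the variables need not be distinct. A relation is \emph{Horn} (resp.~\emph{dual Horn}) if it is defined by clauses with at most one positive (resp.~negative) literal. It is \emph{affine} if it is defined by XOR-clauses, that is, by linear equations over $\mathbf F_2$. It is \emph{$0$-valid} (resp.~\emph{$1$-valid}) if it contains the all-zero (resp.~all-one) tuple. A language has one of these properties if all its relations do. By Schaefer's theorem~\cite{schaefer}, satisfiability is decidable in polynomial time for languages that are $0$-valid, $1$-valid, Horn, dual Horn, affine or bijunctive, and is $\NP$-complete for all others.

We use the following standard facts~\cite{ch}. Horn relations are closed under coordinatewise conjunction, so a satisfiable Horn formula has a least model. Bijunctive relations are closed under coordinatewise majority of three tuples. A \emph{prime implicate} of $R$ is a minimal non-tautological clause that holds in $R$, and $R$ is the conjunction of its prime implicates. For each literal of a prime implicate, some tuple satisfies this literal and no other literal of the clause. Hence a prime implicate with at least two literals has no frozen coordinate. Prime implicates are obtained by resolution from any CNF defining $R$. So if $R$ is defined by Horn clauses, or by 2-clauses, or by positive unit clauses, implications and negative clauses, then its prime implicates are of the same sort.

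\paragraph{Signatures.}
An \emph{instance} is a pair $(H,F)$ of finite families of constraints, hard and soft respectively. Constraints are distinguished by their position in the input. A set $S\subseteq F$ is \emph{consistent} if $H\cup S$ is satisfiable, and then $F\setminus S$ is a \emph{correction set}. A \emph{solution} is an inclusion-wise maximal consistent set. Solutions correspond to the maximal signatures of $H\cup F$ that equal $1$ on $H$. Our two problems are the following.

\begin{quote}
$\Sigh(\Gamma)$\\
\textbf{Input:} an instance $(H,F)$ over $\Gamma$.\\
\textbf{Output:} its solutions.

\medskip
$\Sigc(\Gamma)$\\
\textbf{Input:} an instance $(\emptyset,F)$ over $\Gamma$, where arguments may be constants.\\
\textbf{Output:} its solutions.
\end{quote}

We call a problem \emph{intractable} if it has no output-polynomial algorithm unless $\PP=\NP$. A relation is \emph{available} in $\Gamma$ if it is obtained from a relation of $\Gamma$ by substituting constants, permuting or identifying coordinates, and projecting. When constants are allowed, a constraint with an available relation can be written as a single constraint over $\Gamma$, with fresh variables at the projected coordinates. This does not change the consistent sets. By a classical argument, hard constraints provide constants in all cases that we need.

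\begin{lemma}\label{lem:const}
If $\Gamma$ is neither $0$-valid nor $1$-valid, then every instance over $\Gamma$ with constants can be turned in polynomial time into one without constants that has the same consistent sets.
\end{lemma}

\begin{proof}
Replace $0$ and $1$ by new variables $y_0$ and $y_1$. For each $R\in\Gamma$ and each $(t_1,\dots,t_k)\in R$, add the hard constraint $R(y_{t_1},\dots,y_{t_k})$. These constraints accept $(y_0,y_1)=(0,1)$ and reject $(0,0)$ and $(1,1)$. If they accept $(1,0)$, then every relation of $\Gamma$ is closed under complementing tuples. In that case a model with $(y_0,y_1)=(1,0)$ can be complemented into a model with $(y_0,y_1)=(0,1)$.
\end{proof}

\paragraph{Digraphs.}
We write $N^+[v]$ and $N^-[v]$ for the closed out- and in-neighborhoods of a vertex $v$. A set of vertices is \emph{dominating} if it meets every $N^-[v]$, and \emph{independent} if no edge joins two of its vertices. A family of sets \emph{shatters} a set $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. Its \emph{VC-dimension} is the largest size of a shattered set. The next lemma follows the argument of~\cite{alon}.

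\begin{lemma}\label{lem:dom}
For all $N$ and $d$ there is $\gamma$ with the following property. If a finite digraph has no independent set of size $N$, and its closed out-neighborhoods have VC-dimension at most $d$, then it has a dominating set of size at most $\gamma$.
\end{lemma}

\begin{proof}
Assume that the digraph is not empty, and let $q$ be a probability distribution on its vertices. Among $N$ independent samples from $q$, two are equal or adjacent. By the union bound, two independent samples $u,v$ satisfy $v\in N^+[u]$ with probability at least $\varepsilon=1/N^2$. Hence $q(N^+[u])\ge\varepsilon$ for some $u$. As $q$ is arbitrary, the minimax theorem gives a distribution $p$ with $p(N^-[v])\ge\varepsilon$ for all $v$.

The closed in-neighborhoods form the dual set system of the closed out-neighborhoods, so their VC-dimension is less than $2^{d+1}$~\cite[Chapter~10]{matousek}. The $\varepsilon$-net theorem~\cite{hw,matousek} states that the members of measure at least $\varepsilon$ of a set system can all be met by a set whose size is bounded in terms of $\varepsilon$ and the VC-dimension. Such a set is dominating.
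\end{proof}

\section{Generating solutions by combining models}\label{sec:algo}

In this section and the next, $k\ge2$ is a fixed bound on arities, and $(H,F)$ is an instance of one of the following kinds:
\begin{itemize}
\item[(N)] all constraints are defined by unit clauses and negative clauses;
\item[(B)] all constraints use block relations;
\item[(T)] $H$ is a Horn 2-CNF, and all soft constraints use tame relations.
\end{itemize}
In each case consistency can be tested in polynomial time. For a consistent set $U$, let $\model(U)$ be a model of $H\cup U$ computed in polynomial time. For kinds (N) and (T) we take the least model. For kinds (B) and (T), $H$ can be written as a 2-CNF.

Given assignments $\bb_1,\dots,\bb_\ell$, let $\theta(\bb_1,\dots,\bb_\ell)$ be the assignment in which a variable is true if and only if it is false in $\bb_i$ for at most one index $i$. For $\ell=3$ this is the majority.

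Let $\cS$ be a list of solutions. A set is \emph{covered} if it is contained in a member of $\cS$. Given an integer $L$, the \emph{candidates} are the following assignments.
\begin{enumerate}[\quad Type 1.]
\item The assignments $\model(J)$ and $\model(J\cup(S_1\cap\dots\cap S_\ell))$, whenever the set is consistent. Here $J\subseteq F$, $|J|\le L$, $1\le\ell\le L$ and $S_1,\dots,S_\ell\in\cS$.
\item The assignments $\theta(\bb_1,\dots,\bb_\ell)$, where $3\le\ell\le L$ and each $\bb_i$ has type~1.
\item For kinds (B) and (T), the assignments obtained from a candidate $\bb$ of type~2 as follows. Choose values for at most $L$ variables, and extend them by unit propagation in $H$. If no contradiction arises, complete the result with the values of $\bb$.
\end{enumerate}

\begin{proposition}\label{prop:key}
There is a constant $L$, depending only on $k$, such that for every instance of kind (N), (B) or (T), every list $\cS$ of solutions, and every minimal uncovered consistent set $K$, some candidate satisfies $H\cup K$.
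\end{proposition}

\begin{corollary}\label{cor:algo}
For fixed $k$, the solutions of instances of kinds (N), (B) and (T) can be listed in incremental-polynomial time.
\end{corollary}

\begin{proof}
Let $\cS$ be the list of solutions produced so far. The candidates can be computed in time polynomial in $|\cS|$ and the input size. Look for one that satisfies $H$ and whose set of satisfied soft constraints is uncovered. If there is one, extend this set greedily to a solution, which is new. Otherwise stop. A missing solution would be uncovered and would contain a minimal uncovered set, so by Proposition~\ref{prop:key} none is missing.
\end{proof}

We turn to the proof of Proposition~\ref{prop:key}. The constant $L$ is chosen larger than the finitely many bounds that appear in the proof, all of which depend only on $k$. If $|K|\le L$, then $\model(K)$ is a candidate, so we assume that $|K|>L$.

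For each $f\in K$, choose $S_f\in\cS$ containing $K\setminus\{f\}$, and put $\ba_f=\model(S_f)$. As $K$ is uncovered, $f\notin S_f$. For $J\subseteq K$ with $|J|\ge3$, put
\[
\theta_J=\theta(\ba_f: f\in J).
\]
This is a candidate of type~2 when $|J|\le L$.

\begin{lemma}\label{lem:theta}
Let $\bb=\theta(\bb_1,\dots,\bb_\ell)$ with $\ell\ge k+2$.
\begin{enumerate}[(a)]
\item If a positive unit clause, or a negative clause with at most $k$ literals, is falsified by at most one $\bb_i$, then $\bb$ satisfies it.
\item If an implication $x\to y$ is satisfied by every $\bb_i$, then $\bb$ satisfies it.
\end{enumerate}
In particular, for kinds (N) and (T) and $|J|\ge k+2$, the assignment $\theta_J$ satisfies $H$, $K\setminus J$, and all positive unit clauses and negative clauses of the constraints in $K$.
\end{lemma}

\begin{proof}
The case of a positive unit clause is the definition of $\theta$. For a negative clause, at least $k+1$ of the $\bb_i$ make one of its variables false. So some variable of the clause is false in two of them, and hence in $\bb$. For (b), $x$ is false in every $\bb_i$ in which $y$ is false. The last statement follows because $\ba_f$ satisfies $H$ and $K\setminus\{f\}$.
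\end{proof}

For kind (N), Lemma~\ref{lem:theta} already proves Proposition~\ref{prop:key}: take any $J$ of size $k+2$.

For the other kinds, $\theta_J$ may falsify the constraints of $J$ and must be corrected. A constraint is \emph{safe} for two assignments $\bb$ and $\br$ if it is satisfied by every assignment $\bc$ such that $\bc(x)\in\{\bb(x),\br(x)\}$ for all variables $x$.

\begin{lemma}\label{lem:repair}
Consider an instance of kind (B) or (T). Let $\br$ be a model of $H\cup K$, let $\bb$ be a candidate of type~2 that satisfies $H$, and let $J\subseteq K$ with $k|J|\le L$. If every constraint of $K\setminus J$ is safe for $\bb$ and $\br$, then some candidate satisfies $H\cup K$.
\end{lemma}

\begin{proof}
Give the variables of $J$ their values in $\br$ and apply unit propagation in $H$. Since $\br$ satisfies $H$, the resulting partial assignment $\tau$ agrees with $\br$. Let $\bc$ be the candidate obtained by completing $\tau$ with $\bb$. It satisfies $J$, and it satisfies $K\setminus J$ by safety. Consider a clause of $H$. If $\tau$ falsifies one of its literals, then the clause has a second literal, which $\tau$ makes true. Otherwise, a literal of the clause that is true in $\bb$ is still true in $\bc$.
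\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key} for kind (B)]
Each constraint consists of unit clauses and at most one \emph{block}, namely the variables of the factor $\{t,\bar t\}$. In a model of the constraint, the value of one variable of the block determines the others. Call two variables adjacent if they lie in a common block of a constraint of $H\cup K$.

Mark all variables that occur in the unit clauses of $H\cup K$. Then repeatedly process an unprocessed block of $H\cup K$ that contains a marked variable, and mark all its variables. When unprocessed blocks remain but none contains a marked variable, mark a variable in one of them and call it a \emph{root}. The connected component of a root contains no other root and no variable of a unit clause.

Order $K$ by putting first the constraints without a block, and then the others in the order of processing. Let $J$ consist of the last three constraints, and let $\bb=\theta_J$. As a majority, $\bb$ satisfies $H$, $K\setminus J$, and all unit clauses of $K$. Let $\br$ be a model of $H\cup K$. Complementing $\br$ on the component of a root gives another model, so we may assume that $\br$ and $\bb$ agree on the roots. They also agree on the variables of unit clauses. By induction they agree on every block processed before the first block of $J$, and thus on all blocks of $K\setminus J$. The constraints of $K\setminus J$ are therefore safe, and Lemma~\ref{lem:repair} applies.
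\end{proof}

\section{Maximal signatures for tame relations}\label{sec:tame}

We prove Proposition~\ref{prop:key} for kind (T), with $K$, $S_f$ and $\ba_f$ as above. Throughout the section we assume that
\begin{equation}\label{eq:assume}
\text{no candidate of type 2 satisfies $H\cup K$,}
\end{equation}
since otherwise there is nothing to prove. A tame relation is the conjunction of its positive unit clauses, its arcs and its negative clauses. We use the same words for the corresponding clauses on the variables of a constraint.

\begin{lemma}\label{lem:modes}
The tails of a tame relation $R$ can be partitioned into classes, called \emph{modes}, such that for every tuple of $R$:
\begin{enumerate}[(a)]
\item all true tails belong to the same mode; and
\item if a tail of mode $M$ is true, then so is the head of every arc whose tail is in $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For two tails, write $i\sim j$ if both are true in some tuple. This relation is reflexive and symmetric. Let $Q_i$ be the cube of tuples with $x_i=1$. If $j\sim i\sim j'$, then each of $x_j$ and $x_{j'}$ can be true in $Q_i$, so they can be true together. Thus $\sim$ is an equivalence relation, and its classes satisfy (a). For (b), let $j\sim i$ and let $x_j\to x_h$ be an arc. If $x_h$ could be false in $Q_i$, then this cube would contain a tuple with $x_j=1$ and $x_h=0$, which is impossible.
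\end{proof}

If an assignment satisfies a constraint and makes one of its tails true, we call the mode of this tail the mode of the constraint under that assignment.

A \emph{derivation} of a variable $z$ in a consistent set $U$ is a sequence of distinct variables $z_0,\dots,z_\ell=z$ such that $(z_0)$ is a positive unit clause of a constraint of $H\cup U$, and each \emph{step} $z_{t-1}\to z_t$ is an arc of a constraint of $H\cup U$. For each of these clauses we fix one such constraint, and say that it \emph{provides} the clause. The true variables of the least model $\model(U)$ are exactly those with a derivation in $U$.

For a nonempty set $J\subseteq K$, put
\[
U_J=J\cup\bigcap_{f\in J}S_f .
\]
Then $K\subseteq U_J$, and $J\subseteq J'\subseteq K$ implies $U_{J'}\subseteq U_J$. Moreover $U_J\setminus\{f\}\subseteq S_f$ for every $f\in J$. This last inclusion gives the following.

\begin{observation}\label{obs:der}
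Let $e\in J\subseteq K$, and consider a derivation in $U_J\setminus\{e\}$. Then $\ba_e$ makes all its variables true. If $f\in J$ and $\ba_f$ falsifies its initial unit clause or one of its steps, then this clause is provided by $f$.
\end{observation}

Put $n=2k+5$. A mode $M$ of $e\in K$ is \emph{persistent} if, for every $J\subseteq K$ with $e\in J$ and $|J|\le n+1$, some tail in $M$ has a derivation in $U_J\setminus\{e\}$.

\begin{lemma}\label{lem:persistent}
At most $k+1$ constraints of $K$ have no persistent mode.
\end{lemma}

\begin{proof}
Let $e$ be such a constraint. For each of its at most $k$ modes, choose a set $J$ witnessing that the mode is not persistent. Let $J_e$ be the union of these sets and $\{e\}$. Then $|J_e|\le k(n+1)+1$, and no tail of $e$ has a derivation in $U_{J_e}\setminus\{e\}$. As $e\notin S_e$, the assignment $\bb_e=\model(U_{J_e}\setminus\{e\})$ is a candidate of type~1. It satisfies $H$ and $K\setminus\{e\}$. It also satisfies the arcs of $e$, since their tails are false. If there were $k+2$ such constraints $e$, then by Lemma~\ref{lem:theta} the operation $\theta$ applied to their assignments $\bb_e$ would give a model of $H\cup K$. This contradicts~\eqref{eq:assume}.
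\end{proof}

Let $\Omega$ be the set of constraints of $K$ that have a persistent mode. Number the modes of each $e\in\Omega$ with distinct integers in $\{1,\dots,k\}$, so that mode $1$ is persistent. For distinct $f,e\in\Omega$, define
\[
\mu(f,e)=\begin{cases}
0&\text{if $\ba_f$ makes all tails of $e$ false,}\\
\text{the number of the mode of $e$ under $\ba_f$}&\text{otherwise.}
\end{cases}
\]
A sequence $e_1,\dots,e_n$ of distinct elements of $\Omega$ is \emph{homogeneous} of type $(\alpha,\beta)$ if $\mu(e_i,e_j)=\alpha$ and $\mu(e_j,e_i)=\beta$ for all $i<j$. The next two lemmas show that such a sequence behaves like a series of arcs along a path.

\begin{lemma}\label{lem:type}
If a homogeneous sequence has type $(\alpha,\beta)$, then exactly one of $\alpha$ and $\beta$ equals~$1$.
\end{lemma}

\begin{proof}
Let $E=\{e_1,\dots,e_n\}$. Suppose first that $\alpha=\beta$, and consider an arc of some $e\in E$. If its tail is in mode $\alpha$, then by Lemma~\ref{lem:modes} its head is true in $\ba_f$ for all $f\in E\setminus\{e\}$, and hence in $\theta_E$. Otherwise its tail is false in all these assignments, and hence in $\theta_E$. So $\theta_E$ satisfies the arcs of $E$. By Lemma~\ref{lem:theta} it satisfies $H\cup K$, contradicting~\eqref{eq:assume}. Thus $\alpha\ne\beta$.

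Suppose now that neither $\alpha$ nor $\beta$ equals $1$, and let $e=e_2$. By persistence, a tail in mode $1$ of $e$ has a derivation $z_0,\dots,z_\ell$ in $U_E\setminus\{e\}$. Put
\[
T_t=\{f\in E\setminus\{e\}:\ba_f(z_t)=1\}.
\]
By Observation~\ref{obs:der}, $T_0$ misses at most one element of $E\setminus\{e\}$, so it is not empty. On the other hand $T_\ell$ is empty, since $\mu(f,e)\neq1$ for all $f\in E\setminus\{e\}$. Choose $t$ with $T_{t-1}\ne\emptyset$ and $T_t=\emptyset$, and let $g\in T_{t-1}$. Then $\ba_g$ falsifies step $t$, so this step is an arc of $g$. Since $\ba_e(z_{t-1})=1$, the tail of this arc is in mode $\mu(e,g)$.

Let $h=e_3$ if $g=e_1$, and let $h=e_1$ otherwise. Then $h$ and $e$ lie on the same side of $g$ in the sequence, so $\mu(h,g)=\mu(e,g)$. Lemma~\ref{lem:modes} gives $\ba_h(z_t)=1$, contradicting $T_t=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $e_1,\dots,e_n$ be a homogeneous sequence. There is no $f\in\Omega$ outside the sequence such that $\mu(f,e_i)=1$ holds exactly for the odd indices $i$.
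\end{lemma}

\begin{proof}
Suppose that there is such an $f$. Since $n$ is odd, we may reverse the sequence. So by Lemma~\ref{lem:type} we may assume that its type satisfies $\beta=1$ and $\alpha\neq1$. Let $J=\{e_1,\dots,e_n,f\}$. By persistence, a tail in mode $1$ of $e_n$ has a derivation $z_0,\dots,z_\ell$ in $U_J\setminus\{e_n\}$.

Call an index $i<n$ \emph{regular} if $\ba_{e_i}(z_0)=1$. By Observation~\ref{obs:der}, at most one index $i<n$ is not regular. Let $i$ be regular. As $\mu(e_i,e_n)=\alpha\ne1$, we have $\ba_{e_i}(z_\ell)=0$. Let $t_i$ be the least $t$ with $\ba_{e_i}(z_t)=0$. Step $t_i$ is falsified by $\ba_{e_i}$, so it is an arc of $e_i$. Its tail is true in $\ba_{e_n}$, and is therefore in mode $\mu(e_n,e_i)=1$. If $i<j$ are regular, then $\mu(e_i,e_j)\ne1$ gives $\ba_{e_i}(z_{t_j-1})=0$, and so $t_i<t_j$.

At least $k+1$ of the $k+2$ pairs $(1,2),(3,4),\dots,(n-2,n-1)$ consist of two regular indices. Let $(i,i+1)$ be one of them. From $\mu(f,e_i)=1$ and Lemma~\ref{lem:modes} we get $\ba_f(z_{t_i})=1$. From $\mu(f,e_{i+1})\ne1$ we get $\ba_f(z_{t_{i+1}-1})=0$. Hence $\ba_f$ falsifies a step $t$ with $t_i<t<t_{i+1}$, and this step is an arc of $f$. These intervals are disjoint, so $f$ provides $k+1$ different steps. Their heads are $k+1$ distinct variables, whereas $f$ has arity at most $k$.
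\end{proof}

We can now switch off the tails of almost all constraints with a bounded number of models.

\begin{lemma}\label{lem:off}
There is a constant $c$, depending only on $k$, with the following property. Every set $I\subseteq K$ with $|I|\ge k+2$ has a subset $J$ with $k+2\le|J|\le c$ such that $\theta_J$ makes all tails of all constraints of $I\setminus J$ false.
\end{lemma}

\begin{proof}
Define two digraphs on $\Omega$. For distinct $f$ and $e$, put the edge $(f,e)$ in $G_1$ if $\mu(f,e)=1$, and in $G_0$ otherwise. Order $\Omega$ arbitrarily and color each pair $e<f$ with $(\mu(e,f),\mu(f,e))$. There are at most $(k+1)^2$ colors. By Ramsey's theorem there is $N\ge n$, depending only on $k$, such that any $N$ elements of $\Omega$ contain a homogeneous sequence. By Lemma~\ref{lem:type}, neither digraph has an independent set of size $N$.

Suppose that the closed out-neighborhoods of $G_1$ shatter a set $X$ of size $N+n$. Take a homogeneous sequence in $X$. There are $2^N>n$ subsets of $X$ that meet this sequence exactly in its terms of odd index. Distinct subsets are cut out by the neighborhoods of distinct vertices, so one of these vertices lies outside the sequence. This contradicts Lemma~\ref{lem:alt}. The same argument applies to $G_0$, with the terms of even index.

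Both bounds pass to induced subdigraphs. By Lemma~\ref{lem:dom}, every induced subdigraph of $G_0$ or $G_1$ has a dominating set of size at most some $\gamma$ that depends only on $k$. Choose $J_1\subseteq I\cap\Omega$ of size at most $2\gamma$ that dominates both subdigraphs induced by $I\cap\Omega$. Choose $J_2$ in the same way for $(I\cap\Omega)\setminus J_1$. Let $J=J_1\cup J_2\cup(I\setminus\Omega)$, and add elements of $I$ if needed to reach size $k+2$. By Lemma~\ref{lem:persistent}, $|J|\le4\gamma+k+2$.

Let $e\in I\setminus J$. There are two elements $f\in J$ with $\mu(f,e)\ne1$, and their assignments make the tails in mode $1$ of $e$ false. There are also two with $\mu(f,e)=1$, and their assignments make all other tails of $e$ false. So every tail of $e$ is false in $\theta_J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key} for kind (T)]
Let $\br=\model(K)$. Call a constraint of $K$ \emph{idle} if $\br$ makes all its tails false, and let $I$ be the set of idle constraints. No step of a derivation in $K$ is provided by an idle constraint. Note also that, by the cube condition, a tame constraint is safe for any two assignments that satisfy it and make a common tail true.

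\smallskip\noindent\emph{Case 1: $|I|\ge k+2$.}
Take $J\subseteq I$ from Lemma~\ref{lem:off} and let $\bb=\theta_J$. By Lemma~\ref{lem:theta}, $\bb$ satisfies $H$, $K\setminus J$, and all positive unit clauses of $K$. It thus satisfies every clause used by a derivation in $K$, and so $\br\le\bb$ coordinatewise. A constraint that is not idle has a tail true in both $\br$ and $\bb$, so it is safe. Now let $e\in I\setminus J$ and $\br\le\bc\le\bb$. Then $\bc$ satisfies the positive unit clauses of $e$ because $\br$ does, and its negative clauses because $\bb$ does. It satisfies the arcs of $e$ because their tails are false in $\bb$. So $e$ is safe too, and Lemma~\ref{lem:repair} applies.

\smallskip\noindent\emph{Case 2: $|I|\le k+1$.}
Define the \emph{depth} of a constraint of $K\setminus I$ as the least length of a derivation in $K$ of one of its tails. Let $J$ consist of $I$ and of $k+2$ constraints of $K\setminus I$ of largest depth, and let $\bb=\theta_J$. Again $\bb$ satisfies $H$, $K\setminus J$, and all positive unit clauses of $K$. Let $e\in K\setminus J$, and take a derivation that attains its depth. A soft constraint providing a step of this derivation is not idle and has smaller depth than $e$, so it is not in $J$. Hence $\bb$ makes all variables of the derivation true. A tail of $e$ is then true in both $\br$ and $\bb$, so $e$ is safe. Lemma~\ref{lem:repair} applies.
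\end{proof}

\section{Intractable languages and the dichotomies}\label{sec:hard}

All our reductions start from a 3-CNF $\psi$ with $m\ge2$ clauses, none of which contains opposite literals. An \emph{occurrence} is a literal together with a clause that contains it. Two occurrences are \emph{opposite} if their literals are. The following argument goes back to~\cite{llrk}.

\begin{lemma}\label{lem:scheme}
Suppose that from $\psi$ one can compute in polynomial time an instance of a problem and a list $\cD$ of correction sets, such that $\psi$ is satisfiable if and only if some correction set contains no member of $\cD$. Then the problem is intractable.
\end{lemma}

\begin{proof}
The formula $\psi$ is unsatisfiable if and only if every minimal correction set belongs to $\cD$. Run an output-polynomial algorithm for the time that it is allowed on an instance of this size with at most $|\cD|$ solutions. Then $\psi$ is unsatisfiable if and only if the algorithm stops and outputs only complements of members of $\cD$.
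\end{proof}

\paragraph{Chains.}
A \emph{chain} for $\psi$ has variables $p_0,\dots,p_m$ and, for each occurrence $o$ in the $j$th clause, a path $p_{j-1}=u_0,u_1,\dots,u_\ell=p_j$ whose inner variables are fresh. Each edge $(u_{i-1},u_i)$ carries one soft constraint, which implies $u_{i-1}\to u_i$. When $\ell\ge2$ we write $z_o$ for $u_1$.

A \emph{cut} is obtained by choosing a clause and then one soft constraint on each of its paths. There are polynomially many cuts. A \emph{selection} is a choice of one occurrence in each clause. It is \emph{consistent} if the set of soft constraints on its paths is. If all soft constraints lie on paths, a set of soft constraints contains no cut if and only if it avoids all paths of some selection. So Lemma~\ref{lem:scheme} applies, with $\cD$ the list of cuts, as soon as
\begin{enumerate}[(C1)]
\item every cut is a correction set; and
\item $\psi$ is satisfiable if and only if some selection is consistent.
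\end{enumerate}

To check (C1) we use the \emph{cut assignment}, which gives value $1$ to the variables of the chain that come before the cut and $0$ to those after it. It sets $p_m=0$, and gives equal values to the two ends of each remaining edge. For the forward direction of (C2), we select occurrences that are true in a model of $\psi$ and use the \emph{selection assignment}. It gives value $1$ to the variables on the selected paths and $0$ to the other variables of the chain.

\begin{lemma}\label{lem:Q}
Let $Q\subseteq\{0,1\}^4$ contain $0000$ and $1100$, and no tuple starting with $10$. Then $\Sigc(\{Q\})$ is intractable in each of the following cases:
\begin{enumerate}[(a)]
\item $1111\in Q$ and $1110\notin Q$;
\item $1110,1101\in Q$ and $1111\notin Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we build a chain in which $p_0$ is the constant $1$.

(a) Add a variable $q_x$ for each variable $x$ of $\psi$. Each path has a single edge. An occurrence of $x$ in the $j$th clause carries $Q(p_{j-1},p_j,p_m,q_x)$, and an occurrence of $\neg x$ carries $Q(p_{j-1},p_j,q_x,0)$. Under a cut assignment with all $q_x=0$, every remaining constraint sees $1100$ or $0000$. This proves (C1). A model of the constraints of a selection makes all $p_j$ true. A selected occurrence of $x$ then forces $q_x=1$, and one of $\neg x$ forces $q_x=0$. So the values $q_x$ satisfy $\psi$. Conversely, given a model of $\psi$, take the selection assignment and give $q_x$ the value of $x$. Every selected constraint sees $1111$ or $1100$.

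(b) The first and last edges $(u,u')$ of the path of $o$ carry $Q(u,u',0,0)$. Between them there is one edge $(u,u')$ for each occurrence $o'$ that is opposite to $o$ and lies in a later clause, and this edge carries $Q(u,u',z_{o'},p_m)$. Consider the assignment of a cut in the $j$th clause. An edge with true ends sees $1100$ or $1110$. An edge with false ends belongs to the $j$th clause or a later one, so its third argument is false and it sees $0000$. This proves (C1). A model of the constraints of a selection makes all variables on the selected paths true. As $1111\notin Q$, no two selected occurrences are opposite, so $\psi$ is satisfiable. Conversely, under the selection assignment given by a model of $\psi$, every selected constraint sees $1100$ or $1101$.
\end{proof}

\begin{lemma}\label{lem:withhard}
Listing solutions is intractable for each of the following classes of instances:
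\begin{enumerate}[(a)]
\item constants are allowed, hard constraints are clauses $\neg x\lor\neg y\lor\neg z$, and soft constraints use a fixed binary relation that contains $00$ and $11$ but not $10$;
\item hard constraints are 2-clauses, and soft constraints are implications $x\to y$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases each path has two edges, which carry the given binary relation.

(a) Take a chain with $p_0=1$. Add the hard clause $\neg z_o\lor\neg z_{o'}\lor\neg p_m$ for each pair of opposite occurrences. Cut assignments satisfy these clauses since $p_m=0$. A model of the constraints of a selection makes $p_m$ and all selected $z_o$ true, so a consistent selection has no opposite occurrences. Conversely, the selection assignment given by a model of $\psi$ satisfies the hard clauses and the selected constraints.

(b) Add to $\psi$ the clause $x\lor\neg x$ for each of its variables. Build one chain for the added clauses and one for the original clauses. They start at variables $s_1$ and $s_2$, end at the same variable $t$, and are otherwise disjoint. Cuts and selections now refer to the clauses of both chains. The hard clauses are
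\[
s_1\lor s_2,\qquad t\to s_1,\qquad t\to s_2,
\]
and $\neg z_o\lor\neg z_{o'}$ for all opposite occurrences $o,o'$ in different chains.

Given a cut in one chain, use the cut assignment there and make all variables of the other chain false. This proves (C1). Consider a model of the hard clauses and of the constraints of a selection. One of $s_1,s_2$ is true, hence $t$ is true, hence both $s_1$ and $s_2$ are, and so are all selected $z_o$. The selection in the first chain defines an assignment of $\psi$. By the negative hard clauses, this assignment satisfies every literal selected in the second chain. Conversely, the selection assignment given by a model of $\psi$ satisfies the hard clauses and the selected constraints.
\end{proof}

Our last lower bound transfers the construction of Defrain, Jazeron and Makino~\cite{djm} to a single ternary relation. We recall their construction in the proof.

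\begin{lemma}\label{lem:and}
If $T\subseteq\{0,1\}^3$ contains $000$, $100$, $010$ and $111$, but not $110$, then $\Sigc(\{T\})$ is intractable.
\end{lemma}

\begin{proof}
The Horn CNF of~\cite{djm} has a variable $v_o$ and a unit clause $(v_o)$ for each occurrence $o$, and one negative clause $B$ on all variables. It also has a clause $\rho_o$ for each $o$. The conclusion of $\rho_o$ is $v_o$. Its premises are the variables of the occurrences opposite to $o$, and those of all occurrences in the clause of $\psi$ that cyclically precedes the clause of $o$. Let $\cD_0$ consist of $\{B\}$, the sets $\{(v_o),\rho_o\}$, and the sets $\{(v_o),(v_{o'})\}$ for opposite $o,o'$.

Describe an assignment by the set $Z$ of occurrences whose variables are false. The choices $Z=\emptyset$, $Z=\{o\}$ and $Z=\{o,o'\}$ show that the members of $\cD_0$ are correction sets. Suppose that the set of clauses falsified by $Z$ contains no member of $\cD_0$. Then $Z$ is not empty, has no opposite occurrences, and satisfies every $\rho_o$. So whenever $Z$ meets a clause of $\psi$ it meets the preceding one. It thus meets all clauses, and $\psi$ is satisfiable. Conversely, the occurrences that are true in a model of $\psi$ form such a set $Z$. Hence $\cD_0$ satisfies the hypothesis of Lemma~\ref{lem:scheme}.

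We now simulate each Horn clause. The implication $x\to y$ is expressed by $T(x,1,y)$ if $011\in T$, and by $T(y,x,x)$ otherwise. Write a clause as $x_1\land\dots\land x_s\to y$, where $s\ge0$ and $y$ may be the constant $0$. Replace it by the group of soft constraints
\[
T(u_0,x_1,u_1),\ \dots,\ T(u_{s-1},x_s,u_s),\quad u_s\to y,
\]
where $u_0=1$ and $u_1,\dots,u_s$ are fresh. The group implies the clause. If the clause holds, the group is satisfied by $u_i=x_1\land\dots\land x_i$. If one constraint of the group is deleted, the others can be satisfied whatever the values of $x_1,\dots,x_s,y$. Indeed, if it is the $j$th one, keep the above values for $i<j$ and put $u_i=0$ for $i\ge j$.

Thus a set of constraints is a correction set if and only if the groups that it meets form a correction set of the Horn CNF. Let $\cD$ consist of the sets obtained from a member of $\cD_0$ by choosing one constraint in the group of each of its clauses. Members of $\cD_0$ have size at most two, so $\cD$ has polynomial size, and Lemma~\ref{lem:scheme} applies.
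\end{proof}

We are now in a position to prove both dichotomies.

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
If all relations are tame, replace the constants by two variables fixed by hard unit clauses. The instance then has kind (T), and Corollary~\ref{cor:algo} applies.

Let $R\in\Gamma$ be a relation that is not tame. Suppose first that $R$ has a prime implicate $x_1\land\dots\land x_s\to y$ with $s\ge2$. Substitute $1$ for $x_3,\dots,x_s$ and project onto $(x_1,x_2,y)$. The resulting relation avoids $110$. It contains $100$, $010$ and $111$ by primality, and $000$ by closure under conjunction. Lemma~\ref{lem:and} applies.

Otherwise $R$ is defined by positive unit clauses, implications and negative clauses. So it has an arc $w\to v$ such that the set $R'$ of tuples with $w=1$ is not a cube. Then $R'$ has a prime implicate $C$ with at least two literals, which is either $x\to y$ or $\neg x\lor\neg y\lor\neg z_1\lor\dots\lor\neg z_s$ with $s\ge0$. The coordinates of $C$ are not frozen in $R'$, so they differ from $w$ and $v$. Identify the $z_i$, if any, with $w$ in $R$, and project onto $(w,v,x,y)$. Call the result $Q$. No tuple of $Q$ starts with $10$.

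Each of $v$, $x$, $y$ and the $z_i$ is false in some tuple of $R$, and $v=0$ forces $w=0$. The conjunction of these tuples shows that $0000\in Q$. If $C$ is $x\to y$, then primality gives $1100,1111\in Q$, while $1110\notin Q$. If $C$ is negative, then primality gives $1110,1101\in Q$, hence $1100\in Q$, while $1111\notin Q$. In both cases Lemma~\ref{lem:Q} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (i), $F$ is the only solution. In case (ii), solve the hard equations by Gaussian elimination. If they are satisfiable, substitute the result in the soft equations and set aside those that become constant. What remains is an XOR-CNF with clauses of arbitrary length, whose maximal signatures can be listed in incremental-polynomial time by~\cite{cdov}. Cases (iii), (iv) and (v) give instances of kinds (B), (N) and (T), so Corollary~\ref{cor:algo} applies. Case (vi) is symmetric.

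Assume that none of the six conditions holds. By Lemma~\ref{lem:const} we may use constants, and hence all available relations. We may also introduce fresh variables that hard constraints define as functions of the other variables, as this does not change the consistent sets. If $\Gamma$ is not Horn, dual Horn, affine or bijunctive, then its satisfiability problem is $\NP$-complete. The instance $(H,\emptyset)$ has one solution if $H$ is satisfiable and none otherwise, so $\Sigh(\Gamma)$ is intractable. By symmetry, three cases remain.

\smallskip\noindent\emph{Case 1: $\Gamma$ is Horn.}
By Theorem~\ref{thm:horn} we may assume that all relations are tame. As (iv) fails, some relation has an arc. Its projection onto the tail and the head contains $00$ and $11$ but not $10$. As (v) fails, some relation has a negative prime implicate with at least three literals. Substitute $1$ for all but three of its variables and project onto these three. By primality and closure under conjunction, the result is $\neg x\lor\neg y\lor\neg z$. Lemma~\ref{lem:withhard}(a) applies.

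\smallskip\noindent\emph{Case 2: $\Gamma$ is affine.}
We show how to simulate the soft constraint $(w=v)\land(x=y)$, whose relation satisfies Lemma~\ref{lem:Q}(a). An affine relation is defined by the nontrivial equations of inclusion-minimal support that hold in it.

Suppose that, for some relation, one such equation has at least three variables. The projection onto its support is defined by this equation alone. So an equation in exactly three variables is available, and hence so is $x\ne y$. Hard constraints can therefore define any affine function of two variables. As (ii) fails, some relation has codimension at least two. After Gaussian elimination, fix its free coordinates and project onto two of the others. This gives an available relation $\{(\alpha,\beta)\}$ with a single tuple. Use it as a soft constraint on fresh variables $u,u'$ defined by $u=w+v+\alpha$ and $u'=x+y+\beta$.

Otherwise every relation is defined by unit clauses, equalities and disequalities. It is then the product of a cube and of factors $\{t,\bar t\}$ of arity at least two. As (iii) fails, some relation has two such factors. So $(w+v=\alpha)\land(x+y=\beta)$ is available for some $\alpha,\beta$. If $\alpha$ or $\beta$ equals $1$, then the disequality is available too, and we replace $v$ or $y$, as needed, by a fresh variable defined as its negation.

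\smallskip\noindent\emph{Case 3: $\Gamma$ is bijunctive, but not Horn, dual Horn or affine.}
A bijunctive relation is the conjunction of its projections onto at most two coordinates. So some binary projection of a relation of $\Gamma$ is not Horn, and is thus $x\lor y$ or $x\ne y$. Some binary projection is not dual Horn, and is thus $\neg x\lor\neg y$ or $x\ne y$. The conjunction of the two is $x\ne y$, so hard constraints can define negations. Some binary projection is not affine, so it has three tuples and is a 2-clause. With negated variables we obtain every 2-clause, hard or soft. Lemma~\ref{lem:withhard}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neg}]
If $\Gamma$ satisfies (i), then each of its relations contains all tuples. If $\Gamma$ is Horn, then no relation has a prime implicate with two or more literals, since negating coordinates would make all these literals positive. So all relations are cubes, and the same holds if $\Gamma$ is dual Horn. Hence each of (i), (iv), (v) and (vi) implies (iii). Finally, the clause $x\lor y$ satisfies neither (ii) nor (iii).
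\end{proof}

\section{Discussions}\label{sec:disc}

Theorem~\ref{thm:main} shows that, if $\PP\ne\NP$, output-polynomial and incremental-polynomial time coincide for the problems $\Sigh(\Gamma)$. One should not expect polynomial delay throughout the tractable side. With soft positive unit clauses and hard negative clauses of size at most four, the minimal correction sets are the minimal transversals of a hypergraph of rank at most four. Mary~\cite{mary} showed that these cannot be listed with polynomial delay under the Strong Exponential Time Hypothesis. On the other hand, the exponent of our algorithm comes from Ramsey's theorem and is very large.

\begin{question}
Which languages satisfying (v) admit polynomial delay, or an algorithm whose exponent does not depend on the arity?
\end{question}

Without hard constraints, we have classified only the Horn languages with constants and, by symmetry, the dual Horn ones. Hard constraints can change the answer. The language of Horn 2-clauses together with $\neg x\lor\neg y\lor\neg z$ is tractable in Theorem~\ref{thm:horn} and intractable in Theorem~\ref{thm:main}. In particular, Lemma~\ref{lem:withhard}(b) says nothing about 2-CNF's in which all clauses are soft. The following small extension of XOR-CNF's is intractable with hard constraints by Theorem~\ref{thm:main}, and our arguments do not decide it without them.

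\begin{question}
Let $\Gamma$ consist of the two XOR-clauses of size three and the relation $\neg x\land\neg y$. Can $\Sigc(\Gamma)$ be solved in output-polynomial time?
\end{question}

\end{document}
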